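# Taylor Models of Almost Linear Size for Analytic Input-Affine Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor model methods for differential inclusions introduce new parameters at every step, and the number of polynomial terms grows quickly with the required accuracy. We show that this growth comes from the way the inputs are parameterized. Consider an analytic input-affine system with inputs in a polytope and a polynomially parameterized initial set, whose solutions stay in a compact set over a bounded time interval. For every $\delta>0$, its reachable set is enclosed with Hausdorff error $\varepsilon$ by a Taylor model with $O(\varepsilon^{-1-\delta})$ terms. The exponent does not depend on the number of variables, the number of inputs, the horizon or the nonlinearity, although the constant does. The same bound holds for a model of the whole solution set in which time is one of the modeled coordinates. For such models the exponent $1$ is optimal whenever the inputs act nontrivially at some initial point. For polynomial systems, the model of the reachable set can be computed in $O(\varepsilon^{-3-\delta})$ arithmetic operations.

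## 1 Introduction

This paper is about the size of the polynomials needed to enclose the reachable sets of uncertain nonlinear systems. We consider the differential inclusion given by

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)\,v_i(t),\qquad v(t)\in V,\qquad x(0)\in X_0\subset\mathbb R^n, \tag{1}$$

where $v$ is any measurable input. The reachable set $R(X_0,T)$ consists of the values $x(T)$ of all solutions.

Živanović Gonzalez, Collins, Geretti, Bresolin and Villa [1] enclose this set by a Taylor model, that is, by the polynomial image of a cube plus a small box. On each time step they replace $v$ by an auxiliary input with a few parameters, and they obtain explicit local errors of order up to three. The price is that the parameters accumulate and their products fill the polynomial. Several experiments in [1] time out unless the model is simplified periodically, and the authors regard the handling of this growth as no less important than the single-step method. Their simplification keeps the enclosure valid, but gives no bound relating size to accuracy.

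We ask how many terms an accuracy $\varepsilon$ costs. A number of parameters polynomial in $1/\varepsilon$, together with a degree of order $\log(1/\varepsilon)$, allows $\exp(O(\log^2(1/\varepsilon)))$ terms. A grid covering a set with interior has at least a constant times $\varepsilon^{-n}$ points. We show that little more than $\varepsilon^{-1}$ terms suffice, under the following assumptions.

- **(A1)** $V$ is a convex polytope, and $X_0$ is the image of a cube under a polynomial map.
- **(A2)** $f$ and the $g_i$ are real analytic on an open set $\Omega\subset\mathbb R^n$.
- **(A3)** All solutions of (1) exist on $[0,T]$ and stay in one compact set $Q\subset\Omega$.

The noise and the horizon need not be small, the vector fields need not commute, and nothing is assumed about the shape of the reachable set. For every $\delta>0$ we prove the following.

1. The reachable set, and also the set of graphs of all solutions, have $\varepsilon$-accurate models with $O(\varepsilon^{-1-\delta})$ terms (Theorem 6).
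2. A model of the set of graphs needs at least $c/(\varepsilon\log(1/\varepsilon))$ terms if the inputs act nontrivially at some initial point (Theorem 7). Every such system therefore has the same exponent as $\dot x=v$.
3. For polynomial systems, the model of the reachable set is computable in $O(\varepsilon^{-3-\delta})$ arithmetic operations (Theorem 10).

In contrast, with independent parameters on a uniform time grid, no exponent independent of the horizon suffices for approximating the end-point map uniformly (Example 8).

The constants in our upper bounds depend on the system, $T$ and $\delta$, and are large. We do not claim that the exponent is optimal for the reachable set at a single time.

### 1.1 Approach Used

When each step has its own parameters, every step can change the integral of the input, and so has a first-order effect on the end point. We order the parameters from coarse to fine instead.

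A fixed number of coarse parameters says how long each vertex of $V$ is used in each of a fixed number of steps. The remaining parameters form a tree, and only rearrange these durations within shorter and shorter pieces. A rearrangement changes the state at the end of its piece only to second order. The lengths of the pieces depend on the parameters, so the fine time grid moves.

The rearrangement must be polynomial, produce only admissible inputs, and produce all of them. It must also cut a piece into about $B$ pieces of relative size about $1/B$, using very few terms for each. Lemma 2 achieves this by a fair division argument. We then solve the differential equation in an algebra of power series whose coefficients are $p$-summable, with $p$ just above $1/2$. The bounds follow by sweeping small terms into the remainder.

### 1.2 Related Works

Taylor models are described in [2], and the closely related sparse polynomial zonotopes, with their order reduction, in [3]. Higher order time discretizations of input-affine systems are studied in [1,4,5]. These works bound the error in terms of the step size, and not in terms of the size of the expanded polynomial. For zonotopes, the effect of order reduction is analyzed in [6,7]. Grid methods [8,9] converge for general inclusions, with an exponent that grows with $n$. We know of no earlier bound on the number of Taylor model terms, under (A1)–(A3), whose exponent is independent of the system.

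Deriving dimension-independent rates from $p$-summable Taylor coefficients is the method of Cohen, DeVore and Schwab [10], applied to ordinary differential equations by Hansen and Schwab [11]. There, a parameterization with decaying influences is part of the data. For (1) it has to be constructed, because the inputs are constrained pointwise and have no regularity.

Several other ideas are borrowed. Recursive descriptions of monotone curves go back to Dubins and Freedman [12], and Lemma 2 was suggested by necklace splitting [13]. Lemma 4 is Young's estimate [14] in our algebra, and it is used in a fixed point argument as in Lyons [15]. The hat function description of Hölder norms is due to Ciesielski [16]. Alternating a contraction with a sweep follows the adaptive wavelet methods of [17].

Section 2 fixes notation. Section 3 constructs the parameterization and proves the upper and lower bounds. Section 4 gives the algorithm, and Section 5 concludes.

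## 2 Preliminaries

Vectors and matrices carry the maximum norm of their entries. A *Taylor model* is a set $P([-1,1]^q)+[-e,e]^n$ with $P$ a polynomial. Its *terms* are the monomials of $P$, with their vector coefficients.

A *flow model* with $M$ terms is a map

$$P(\tau,s)=\sum_{i=1}^M\phi_i(\tau)\,s^{\nu_i},\qquad \tau\in[0,1],\ s\in[-1,1]^q,$$

with continuous $\phi_i:[0,1]\to\mathbb R^{1+n}$. Its first coordinate represents time. It is *$\varepsilon$-accurate* if the graph of every solution of (1) is within Hausdorff distance $\varepsilon$ of some curve $P([0,1],s)$, and every such curve is within $\varepsilon$ of the graph of some solution.

**Inputs as monotone paths.** Let $v^1,\dots,v^r$ be the vertices of $V$. Write $y=(t,x)$, and let $F(y)$ be the matrix with columns

$$F_\ell(y)=\Bigl(1,\ f(x)+\sum_i g_i(x)v_i^\ell\Bigr),\qquad \ell=1,\dots,r.$$

A *monotone path* is a continuous map $U$ from a compact interval to $\mathbb R^r$ that starts at $0$ and has nondecreasing coordinates. We call its image its *trace*.

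By triangulating $V$, every input can be written as $\sum_\ell u_\ell(t)v^\ell$ with measurable convex weights. With $U=\int u\,dt$, system (1) becomes the Stieltjes equation

$$y(\tau)=y(0)+\int_0^\tau F(y)\,dU. \tag{2}$$

Conversely, let $U$ be any monotone path and put $t(\tau)=\sum_\ell U_\ell(\tau)$. For each $t$ in the range of this function, the trace has exactly one point $\tilde U(t)$ with coordinate sum $t$. The map $\tilde U$ is Lipschitz and its derivative is a vector of convex weights, so it defines an admissible input. Since $U(\tau)=\tilde U(t(\tau))$, the solution of (2) runs through the graph of the solution of (1) for that input. This graph depends only on $y(0)$ and on the trace of $U$.

**Power series.** Fix numbers $1/2<\beta<p<1$, and put

$$\kappa=\frac p{1-p}>1,\qquad \alpha=\frac\beta p\in(1/2,1).$$

Both $\kappa$ and $\alpha$ tend to $1$ as $p\downarrow1/2$.

We use series $Z=\sum_\nu Z_\nu s^\nu$ in countably many variables, where the multi-indices $\nu$ have finite support. The coefficients lie in a commutative Banach algebra $E$, or are vectors or matrices over $E$. Define

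$$\|Z\|_1=\sum_\nu\|Z_\nu\|,\qquad \langle Z\rangle=\sum_\nu\bigl(2^{|\nu|}\|Z_\nu\|\bigr)^p .$$

From $(a+b)^p\le a^p+b^p$ we obtain

$$\langle Y+Z\rangle\le\langle Y\rangle+\langle Z\rangle,\qquad \langle YZ\rangle\le\langle Y\rangle\langle Z\rangle,\qquad \|Z\|_1\le\langle Z\rangle^{1/p}. \tag{3}$$

For matrix products the second inequality holds with a dimensional constant. The series with $\langle Z\rangle<\infty$ are complete for the metric $\langle Y-Z\rangle$. Evaluation at $s\in[-1,1]^{\mathbb N}$ respects sums and products, and $\|Z(s)\|\le\|Z\|_1$.

The *sweep* $S_MZ$ deletes all terms of degree above $\log_2M$ and keeps the $M$ largest of the others. The following is a form of Stechkin's estimate.

**Lemma 1.** *For all series $Z,\tilde Z$ with $\langle Z\rangle,\|\tilde Z\|_1<\infty$ and all integers $M\ge1$,*

$$\|S_M\tilde Z-Z\|_1\le2\|\tilde Z-Z\|_1+2M^{-1/\kappa}\langle Z\rangle^{1/p}.$$

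*Proof.* First let $\tilde Z=Z$. The terms of high degree have total norm at most $M^{-1}\langle Z\rangle^{1/p}$. Every other deleted term has norm at most $(\langle Z\rangle/M)^{1/p}$. The total norm of these is therefore at most $(\langle Z\rangle/M)^{(1-p)/p}\langle Z\rangle=M^{-1/\kappa}\langle Z\rangle^{1/p}$.

In general, $S_M\tilde Z$ is a best $\|\cdot\|_1$-approximation of $\tilde Z$ by at most $M$ terms of degree at most $\log_2M$. Hence $\|S_M\tilde Z-\tilde Z\|_1\le\|S_MZ-\tilde Z\|_1$, and the triangle inequality finishes the proof. $\square$

We also need three classical results.

- *Hoeffding's inequality* [18]. A sum of $D$ independent variables with values in $[0,a]$ deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/(Da^2))$.
- *Chebyshev interpolation* ([19], applied in each variable). Let $\mathcal O$ be a complex neighborhood of $[-1,1]^q$. For $\phi$ bounded and holomorphic on $\mathcal O$, the tensor Chebyshev interpolant of degree $d$ in each variable has error at most $Ce^{-cd}\sup_{\mathcal O}|\phi|$ on the cube. Here $C,c>0$ depend only on $\mathcal O$. The Lebesgue constant is $O(\log^q d)$.
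- *The two-constants theorem* [20]. Suppose a polynomial is bounded by $a$ on $[-1,1]$ and by $b$ on the unit circle. Then its modulus at $iu$, $0<u<1$, is at most $a^{1-\omega}b^\omega$. Here $\omega=\frac4\pi\arctan u$ is the harmonic measure of the arc in the upper half disc.

## 3 The Number of Terms

### 3.1 Single-step parameterization

Let $B=2^b$ with $b\ge2$. Let $D$ be the least power of two with $D\ge r^2b^2\ln(2rB)$, and put

$$K=2DB,\qquad \mu=2D(b+1).$$

For fixed $r$, both $D$ and $\mu$ grow only like powers of $\log B$. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^r$.

**Lemma 2.** *There are polynomials $w_{k\ell}(s)$, for $0\le k<K$ and $1\le\ell\le r$, on a finite-dimensional cube $[-1,1]^{q_1}$, with the following properties.*

- *(a) On the cube, $0\le w_{k\ell}\le2/B$. For every $\ell$, $\sum_kw_{k\ell}=1$ identically.*
- *(b) Each $w_{k\ell}$ has at most $\mu$ terms, and $\langle w_{k\ell}\rangle\le\mu(2/B)^p$.*
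- *(c) Every monotone path from $0$ to $\mathbf 1$ can be cut into $K$ consecutive arcs, some possibly reduced to points, such that for some $s$ in the cube the increment of coordinate $\ell$ over arc $k$ is $w_{k\ell}(s)$ for all $k,\ell$.*

*Proof.* Call the indices $k$ *slots*, and say that slot $k$ has *class* $i=k\bmod B$. Each class has $2D$ slots. We set $w_{k\ell}=\sigma_{i\ell}\lambda_{k\ell}$, where $\sigma_{i\ell}$ is the share of class $i$ and $\lambda_{k\ell}$ distributes this share within the class.

For a dyadic interval $G\subset\{0,\dots,B-1\}$ with at least two elements, let $H_G$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Define

$$\sigma_{i\ell}=\frac1B\Bigl(1+\frac1b\sum_Gs_{G\ell}\,H_G(i)\Bigr).$$

Each $i$ lies in exactly $b$ such intervals. Hence $0\le\sigma_{i\ell}\le2/B$ on the cube, and $\sum_i\sigma_{i\ell}=1$. Moreover $(\sigma_{i\ell})_i$ attains every vector $(\xi_i)$ satisfying

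$$\sum_i\xi_i=1,\qquad |\xi_i-1/B|\le1/(bB). \tag{4}$$

Indeed, the vector $b(B\xi_i-1)$ has mean zero and entries in $[-1,1]$. Its Haar coefficients $|G|^{-1}\sum_ib(B\xi_i-1)H_G(i)$ therefore lie in $[-1,1]$.

For each pair $(i,\ell)$, place the slots of class $i$ at the leaves of a complete binary tree. Give each inner node a new variable $s'$, and label its two outgoing edges by $(1\pm s')/2$. Let $\lambda_{k\ell}$ be the product of the labels leading to $k$. These products map the cube onto the set of all probability vectors on the class. This proves (a).

The polynomial $w_{k\ell}$ has $2D(b+1)$ terms. Each has degree at most $\log_2(4D)$ and a coefficient of modulus at most $1/(2DB)$. This proves (b).

For (c), cut the path into $DB$ consecutive arcs, on each of which the coordinate sum increases by $r/(DB)$. Form $D$ groups of $B$ consecutive arcs. Choose independent uniform offsets $o_0,\dots,o_{D-1}\in\{0,\dots,B-1\}$, and put arc $j$ of group $d$ into slot

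$$2Bd+o_d+j,\qquad 0\le j<B.$$

The other slots receive one-point arcs. The order of the arcs is preserved.

A given class receives exactly one arc from each group. This arc is uniformly distributed in its group, independently for different groups. The total increment $\xi_{i\ell}$ of coordinate $\ell$ in class $i$ is thus a sum of $D$ independent variables in $[0,r/(DB)]$, and its mean is $1/B$. By Hoeffding's inequality, (4) fails for some $(i,\ell)$ with probability at most

$$2rB\exp\bigl(-2D/(r^2b^2)\bigr)<1.$$

Fix offsets for which (4) always holds. Choose $\sigma_{i\ell}=\xi_{i\ell}$, and let $\lambda_{k\ell}$ be the fraction of $\xi_{i\ell}$ that lies in slot $k$. $\square$

Since $\beta<p$, we can fix $b$ so large that

$$\mu(2/B)^p\le K^{-\beta}. \tag{5}$$

This also gives $\mu\le K^{p-\beta}$.

A *cell* of depth $j$ is an interval $I=[iK^{-j},(i+1)K^{-j}]\subset[0,1]$, and its left end is denoted $I_-$. End points of cells are *grid points*. For a function $Z$ on the grid points, $Z(I)$ denotes its increment over $I$.

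Give every cell $I$ its own copy $s_I$ of the variables of Lemma 2. Let $I_0,\dots,I_{K-1}$ be its subcells of the next depth. Define

$$\Gamma(0)=0,\qquad \Gamma(1)=\mathbf 1,\qquad \Gamma_\ell(I_k)=\Gamma_\ell(I)\,w_{k\ell}(s_I).$$

By Lemma 2(a), this consistently defines a vector of polynomials at every grid point.

**Lemma 3.** *The function $\Gamma$ has the following properties.*

- *For every cell, $\langle\Gamma_\ell(I)\rangle\le|I|^\beta$ and $\|\Gamma_\ell(I)\|_1\le|I|^\alpha$.*
- *For every $s\in[-1,1]^{\mathbb N}$, $\Gamma(\cdot\,;s)$ extends to a monotone path from $0$ to $\mathbf 1$.*
- *Every monotone path from $0$ to $\mathbf 1$ has the same trace as some $\Gamma(\cdot\,;s)$.*

*Proof.* The first claim follows from (3), (5) and Lemma 2(b). For the second, the increments over cells of depth $j$ lie in $[0,(2/B)^j]$, so a continuous monotone extension exists.

For the third, apply Lemma 2(c) to the given path, and then recursively to each arc. Before doing so, parameterize the arc by $[0,1]$, translate it to the origin, and divide each coordinate by its increment. A coordinate with zero increment is replaced by $\tau\mapsto\tau$. This is harmless, since the corresponding factor $\Gamma_\ell(I)$ is zero.

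For the resulting $s$, all grid values of $\Gamma$ lie on the given trace. By continuity, all its values do. Both traces have exactly one point of each coordinate sum in $[0,r]$, so they coincide. $\square$

### 3.2 Derivation of the expansion

A *series path* $Z$ assigns a series to every grid point. Put

$$\langle Z\rangle_\beta=\langle Z(0)\rangle+\sup_I\frac{\langle Z(I)\rangle}{|I|^\beta},\qquad \|Z\|_\alpha=\|Z(0)\|_1+\sup_I\frac{\|Z(I)\|_1}{|I|^\alpha}.$$

Both define complete spaces, and $\|Z\|_\alpha\le\langle Z\rangle_\beta^{1/p}$. For a grid point $\tau$, the interval $[0,\tau]$ is a union of fewer than $K$ cells of each depth. Together with the product rule for increments, this gives a constant $C_1$ such that

$$\sup_\tau\langle Z(\tau)\rangle\le C_1\langle Z\rangle_\beta,\qquad \langle YZ\rangle_\beta\le C_1\langle Y\rangle_\beta\langle Z\rangle_\beta. \tag{6}$$

The same holds for $\|\cdot\|_1$ and $\|\cdot\|_\alpha$. For paths defined only on the grid of depth $J$, the suprema are taken over cells of depth at most $J$.

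Let $Z$ be a series path of matrices with $r$ columns. Define $\mathcal I_JZ$ on the grid of depth $J$ as the path that starts at $0$ and has increment $Z(I_-)\Gamma(I)$ over each cell $I$ of depth $J$.

**Lemma 4.** *If $\langle Z\rangle_\beta<\infty$, then $\mathcal IZ=\lim_J\mathcal I_JZ$ exists at every grid point, and*

$$\langle\mathcal I_JZ\rangle_\beta,\ \langle\mathcal IZ\rangle_\beta\le C\langle Z\rangle_\beta,\qquad \langle\mathcal IZ-\mathcal I_JZ\rangle_\beta\le CK^{-(2\beta-1)J}\langle Z\rangle_\beta .$$

*The bound for $\mathcal I_JZ$ uses only the values of $Z$ on the grid of depth $J$. The same statements hold with $\|\cdot\|_\alpha$ and $\alpha$ in place of $\langle\cdot\rangle_\beta$ and $\beta$.*

*Proof.* Let $I$ have depth $i$. By (6) and Lemma 3, $\langle(\mathcal I_iZ)(I)\rangle\le C\langle Z\rangle_\beta|I|^\beta$. For $j>i$,

$$(\mathcal I_jZ-\mathcal I_{j-1}Z)(I)=\sum_{I'}\bigl(Z(I'_-)-Z(I''_-)\bigr)\Gamma(I'),$$

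where $I'$ runs over the $|I|K^j$ cells of depth $j$ in $I$, and $I''$ is the parent of $I'$. Each difference is a sum of fewer than $K$ increments of depth $j$. Hence

$$\bigl\langle(\mathcal I_jZ-\mathcal I_{j-1}Z)(I)\bigr\rangle\le C\langle Z\rangle_\beta\,|I|\,K^{-(2\beta-1)j}.$$

Sum over $j$, using $2\beta>1$ and $|I|\le|I|^\beta$. The proof for $\|\cdot\|_\alpha$ is identical. $\square$

**The coarse parameters.** By (A2), there is $R_0>0$ such that $F$ extends to a bounded holomorphic function on the complex $3R_0$-neighborhood of $Q'=[0,T]\times Q$. Divide $[0,T]$ into $N$ steps of length $h=T/N$. The number $N$ will not depend on $\varepsilon$. Until it is fixed, all constants are independent of $N$.

Let $z\in[-1,1]^{q_0}$ collect the parameters of $X_0$ and $r-1$ further parameters for each step. Let $c_0(z)\in\{0\}\times X_0$ be the initial point. Let $a_k(z)$ be a polynomial in the parameters of step $k$ that maps their cube onto $\{a\in\mathbb R^r:a\ge0,\ \sum_\ell a_\ell=h\}$. The tree products in Lemma 2, taken over any binary tree with $r$ leaves and multiplied by $h$, give such a map. Put

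$$A_k=\operatorname{diag}(a_k),\qquad c_k=c_{k-1}+F(c_{k-1})\,a_k .$$

For real $z$ this is Euler's method for a piecewise constant admissible input. For large $N$, the points $c_k(z)$ are therefore within $R_0/2$ of $Q'$.

Choose a complex neighborhood $\mathcal O$ of the cube, depending on $N$, on which every $c_k$ is holomorphic and within $R_0$ of $Q'$, and on which $\|a_k\|\le2h$. Let $E$ be the algebra of bounded holomorphic functions on $\mathcal O$, with the supremum norm.

For $c=c_k$ define

$$F(c+W)=\sum_\gamma F^\gamma(c)\,W^\gamma,\qquad F^\gamma=\partial^\gamma F/\gamma!.$$

Cauchy's estimates give $\|F^\gamma(c)\|\le CR_0^{-|\gamma|}$. There are at most $(n+1)^d$ multi-indices of order $d$. By (6), the series converges on the ball

$$\langle W\rangle_\beta\le\rho:=\frac{R_0^p}{2(n+1)C_1}.$$

Its sum is bounded there. Telescoping the products shows that it is also Lipschitz there for $\langle\cdot\rangle_\beta$.

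**One step.** Step $k$ uses its own copy of $\Gamma$, with new variables. Given a series $e$ with $\langle e\rangle\le\rho/2$, consider

$$W=e+\mathcal I\bigl(F(c_{k-1}+W)A_k\bigr). \tag{7}$$

We have $\langle A_k\rangle\le(2h)^p$. By Lemma 4, for small $h$ the right side maps the ball of radius $\rho$ into itself and is a contraction. Its fixed point satisfies $\langle W-e\rangle_\beta\le Ch^p$. Since $\Gamma(1)=\mathbf 1$ does not depend on the parameters,

$$W(1)=e+F(c_{k-1}+e)\,a_k+\Theta_k,$$

where

$$\Theta_k=\mathcal I\bigl((F(c_{k-1}+W)-F(c_{k-1}+e))A_k\bigr)(1),\qquad \langle\Theta_k\rangle\le Ch^{2p}. \tag{8}$$

We now chain these steps.

**Theorem 5.** *For any $1/2<\beta<p<1$, if (A1)–(A3) hold and $N$ is large enough, then there are series paths $Y^1,\dots,Y^N$ with coefficients in $E^{n+1}$ such that:*

- *$Y^1(0)=c_0$, $Y^{k+1}(0)=Y^k(1)$, and $Y^k=Y^k(0)+\mathcal I(F(Y^k)A_k)$;*
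- *$\langle Y^k\rangle_\beta\le C$, with $C$ independent of $k$ and $N$;*
- *for $(z,s)\in[-1,1]^{q_0}\times[-1,1]^{\mathbb N}$, the evaluated paths extend continuously and together run through the graph of a solution of (1), and every solution arises in this way.*

*In particular, $R(X_0,T)$ is exactly the range of the state component of $Y^N(1)$ over these $(z,s)$.*

*Proof.* Put $e_0=0$. As long as $\langle e_{k-1}\rangle\le\rho/2$, solve (7) with $e=e_{k-1}$, and set $Y^k=c_{k-1}+W$ and $e_k=Y^k(1)-c_k$. Then

$$e_k=e_{k-1}+\bigl(F(c_{k-1}+e_{k-1})-F(c_{k-1})\bigr)a_k+\Theta_k. \tag{9}$$

A direct estimate of (9) in $\langle\cdot\rangle$ would lose a factor $1+Ch^p$ at each step, which is too much. We use majorants instead.

Let $\hat Z$ be the scalar series with coefficients $\|Z_\nu\|$, and compare such series coefficientwise. By (9),

$$\hat e_k\le\hat e_{k-1}+h\,\varphi(\hat e_{k-1})+\hat\Theta_k,\qquad \varphi(u)=C\sum_{d\ge1}\bigl((n+1)u/R_0\bigr)^d .$$

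Define power series in one variable by $\psi_0(u)=u$ and $\psi_k=\psi_{k-1}+h\varphi(\psi_{k-1})$. Their coefficients are nonnegative, their constant terms vanish, and their linear coefficients are at least $1$. With $\Xi_k=\hat\Theta_1+\dots+\hat\Theta_k$, induction gives

$$\hat e_k\le\psi_k(\Xi_{k-1})+\hat\Theta_k\le\psi_k(\Xi_k).$$

Let $u_0=R_0/(2n+2)$, and choose $C_2$ with $\varphi(u)\le C_2u$ on $[0,u_0]$. For $u_1=u_0e^{-C_2T}$ and $k\le N$ we have $\psi_k(u_1)\le(1+C_2h)^ku_1\le u_0$. The coefficient of $u^d$ in $\psi_k$ is therefore at most $u_0u_1^{-d}$.

By (8), $\langle\Xi_k\rangle\le CN^{1-2p}$. For large $N$ this is at most $u_1^p/2$, and then

$$\langle e_k\rangle\le\sum_{d\ge1}u_0^p\,u_1^{-dp}\langle\Xi_k\rangle^d\le CN^{1-2p}.$$

Since $p>1/2$, the right side is at most $\rho/2$ for large $N$. The construction thus continues up to $k=N$, which proves the first two claims.

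Now evaluate at real $(z,s)$. The increments of $Y^k$ are $O(|I|^\alpha)$, so the path extends continuously to $[0,1]$. By (3), (6) and the choice of $\rho$, it stays within $R_0$ of $c_{k-1}(z)$. The series defining $F(Y^k)$ therefore evaluates to the value of $F$.

The sums $\mathcal I_J$ are Riemann–Stieltjes sums, so the evaluated path solves (2) with $U=A_k\Gamma(\cdot\,;s)$. Since $F$ is locally Lipschitz, this solution is unique. By Section 2, it runs through the graph of a solution of (1) over a time interval of length $h$.

Conversely, take a solution of (1) with monotone path $U$. Choose $z$ to give its initial point and $a_k=U(kh)-U((k-1)h)$. Normalize the arc of $U$ on step $k$ as in the proof of Lemma 3. That lemma gives values of the variables of step $k$ for which $A_k\Gamma$ has the same trace as the translated arc. The two graphs then agree. $\square$

### 3.3 Upper bounds

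From now on $N$ is fixed. We expand series paths in hat functions.

The *depth* $j(\tau)$ of a grid point is the least depth of a cell having it as an end point. For $\tau\in\{0,1\}$ put $Z[\tau]=Z(\tau)$. For any other $\tau$, let $Z[\tau]$ be $Z(\tau)$ minus the value at $\tau$ of the piecewise linear interpolant of $Z$ on the grid of depth $j(\tau)-1$. Let $\Lambda_\tau$ be the hat function centered at $\tau$, of height $1$ and half-width $K^{-j(\tau)}$. Then $Z=\sum_\tau Z[\tau]\Lambda_\tau$, and

$$\langle Z[\tau]\rangle\le CK^{-\beta j(\tau)}\langle Z\rangle_\beta,\qquad C^{-1}\|Z\|_\alpha\le\sup_\tau K^{\alpha j(\tau)}\|Z[\tau]\|_1\le C\|Z\|_\alpha. \tag{10}$$

The upper bounds hold because, for $j(\tau)\ge1$, $Z[\tau]$ is a combination of $K$ increments of depth $j(\tau)$ with coefficients in $[-1,1]$. For the remaining inequality, consider a cell of depth $i$. Only hats of depth $j\le i$ contribute to the increment over it, at most two for each $j$. Each has increment at most $K^{j-i}$ in modulus, and $\sum_{j\le i}K^{j-i}K^{-\alpha j}\le CK^{-\alpha i}$ because $\alpha<1$.

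**Theorem 6.** *For any $\delta>0$, if (A1)–(A3) hold, then there is a constant $C$ such that for all $0<\varepsilon<1/2$:*

- *(a) there is a polynomial $P$ with*
$$R(X_0,T)\subset P([-1,1]^q)+[-\varepsilon,\varepsilon]^n\subset R(X_0,T)+[-2\varepsilon,2\varepsilon]^n;$$
- *(b) there is an $\varepsilon$-accurate flow model in which every $\phi_i$ is a constant vector times a hat function.*

*Each model has at most $C\varepsilon^{-1-\delta}$ terms and parameters, and degree at most $C\log(1/\varepsilon)$.*

*Proof.* Choose $p$ with $\kappa<1+\delta$. By Lemma 1, every series $Z$ is within $\eta$, in $\|\cdot\|_1$, of a sum of at most

$$C\langle Z\rangle^{1/(1-p)}\eta^{-\kappa} \tag{11}$$

of its terms. If $\langle Z\rangle^{1/p}\le\eta$ we take the empty sum, so (11) is valid even when it is less than one.

Apply this to each $Y^k[\tau]$, with tolerance $\varepsilon/(4(j+1)^2)$ at depth $j$. Use the same truncation for $Y^k(1)$ and $Y^{k+1}(0)$. The hats of a given depth sum to at most $1$, so the total error is less than $\varepsilon/2$, uniformly in $\tau,z,s$.

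Each step has at most $2K^j$ points of depth $j$. By (10) and (11), the total number of retained terms is at most

$$C\varepsilon^{-\kappa}\sum_{j\ge0}(j+1)^{2\kappa}K^{j}K^{-\beta j/(1-p)}\le C\varepsilon^{-\kappa}.$$

The series converges because $\beta>1/2>1-p$. The retained terms have degree $O(\log(1/\varepsilon))$ in $s$, by the definition of the sweep.

Their coefficients are holomorphic functions of $z$. Replace each by its Chebyshev interpolant of degree $d$. By (10), the resulting error is at most $Ce^{-cd}\sum_jK^{-\alpha j}$. This is at most $\varepsilon/2$ for some $d=O(\log(1/\varepsilon))$.

The number of terms is multiplied by at most $(d+1)^{q_0}$, and $q_0$ does not depend on $\varepsilon$. The number of parameters that occur is at most the number of terms times the degree. Both counts are $O(\varepsilon^{-1-\delta})$.

Take real parts, concatenate the $N$ steps, and rescale $\tau$ to $[0,1]$. The last item of Theorem 5 gives (b). The state component at $\tau=1$ is uniformly within $\varepsilon$ of that of $Y^N(1)$, which gives (a). $\square$

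*Remark.* Part (a) also covers the reachable tube $\{(t,x):0\le t\le T,\ x\in R(X_0,t)\}$. Add a constant state $\theta\in[0,1]$ and multiply $f$ and the $g_i$ by $\theta$. Analytic dependence on time, and uncertain constant coefficients in a box, are likewise covered by adding states.

### 3.4 Lower bounds

**Theorem 7.** *If*

- *(A1)–(A3) hold, and*
- *$\sum_ig_i(x_0)v_i$ is not constant on $V$ for some $x_0\in X_0$,*

*then there is $c>0$ such that, for small $\varepsilon$, every $\varepsilon$-accurate flow model has at least $c/(\varepsilon\log(1/\varepsilon))$ terms. Hence the least number $M(\varepsilon)$ of terms of such a model satisfies*

$$\lim_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}=1.$$

*Proof.* Two vertices of $V$ give velocities at $x_0$ that differ in some coordinate, say by $4a>0$. Choose $t_0\in(0,T]$ so that, along all solutions from $x_0$ and up to time $t_0$, both velocities stay within $a$ of their initial values.

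Divide $[0,t_0]$ into $L$ equal intervals and use one of the two vertices on each. Continue with any fixed input. This gives $2^L$ solutions. Any two of them differ by at least $2at_0/L$ at the end of the first interval on which their inputs differ.

All solutions have a common Lipschitz constant. Their graphs therefore have pairwise Hausdorff distance at least $a'/L$, for some $a'>0$. Take $L=\lfloor a'/(3\varepsilon)\rfloor$.

The curves $P(\cdot,s)$ approximating these graphs are at least $\varepsilon$ apart in the supremum norm. They lie in a ball of fixed radius $C$ in the span of $\phi_1,\dots,\phi_M$. Comparing volumes gives $2^L\le(1+2C/\varepsilon)^M$, which is the lower bound. The limit follows from Theorem 6(b). $\square$

The next example shows that the bound of Theorem 6 cannot in general be reached by keeping the usual parameters and improving the rule for simplifying the polynomial.

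**Example 8.** Let $T>1$ and consider

$$\dot x_1=v,\qquad \dot x_2=-2x_1x_2^2\,v,\qquad |v|\le1,\qquad x(0)=(0,1).$$

Then $x_2=1/(1+x_1^2)$. Use $L$ equal steps, and let the mean of the input on step $k$ be a parameter $s_k\in[-1,1]$, as it is for the nonzero auxiliary inputs of [1]. Then

$$x_2(T)=\chi(\bar s),\qquad \chi(u)=\frac1{1+T^2u^2},\qquad \bar s=\frac1L\sum_ks_k.$$

*Every polynomial $P$ with $|P-\chi(\bar s)|\le1/L$ on the cube has at least $c_TL^{\pi T/2-2}$ terms, where $c_T>0$ depends only on $T$.*

To see this, set any further parameters to zero and restrict to $s\in\{-1,1\}^L$. There $P$ is a multilinear polynomial $\sum_SP_S\prod_{k\in S}s_k$ with no more terms than before, say at most $M$. Since $|P|\le2$, Parseval's identity gives $\sum_S|P_S|\le2\sqrt M$.

Let the $s_k$ be independent signs with mean $u\in[-1,1]$. The expectation of $P$ is $G(u)=\sum_SP_Su^{|S|}$. The variance of $\bar s$ is at most $1/L$, and $|\chi''|\le2T^2$. Hence $|G-\chi|\le(1+T^2)/L$ on $[-1,1]$.

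The polynomial $(1+T^2u^2)G(u)-1$ is thus bounded by $C_T/L$ on $[-1,1]$ and by $C_T\sqrt M$ on the unit circle. It equals $-1$ at $u=i/T$. The two-constants theorem gives

$$1\le C_TL^{-(1-\omega)}M^{\omega/2},\qquad \omega=\tfrac4\pi\arctan(1/T)\le\tfrac4{\pi T},$$

and the claim follows.

For a method of any fixed order, $L$ is a power of $1/\varepsilon$, so the exponent of the number of terms grows at least linearly with $T$. Here the reachable set is only an analytic arc. The whole cost comes from the parameterization.

## 4 Implementation

We now compute the model of Theorem 6(a) when $f$ and the $g_i$ are polynomials, as in all the benchmarks of [1]. We count exact real operations and comparisons. The constants of Section 3, which do not depend on $\varepsilon$, are regarded as given.

We may assume that $F$ is quadratic. If the vector fields have degree at most $d_0\ge1$, take all monomials in $x$ of degrees $1$ to $d_0$ as state variables. Their derivatives along $f$ and the $g_i$ have degree less than $2d_0$ in $x$, so they can be written as quadratic polynomials in the new variables. Assumptions (A1)–(A3) are preserved.

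Let $\mathcal S$ apply the sweep $S_M$ to every hat coefficient of a series path on the grid of depth $J$.

**Algorithm 9.** Given a small $\varepsilon$, put $\eta=\varepsilon/\log(1/\varepsilon)$ and $M=\lceil\eta^{-\kappa}\rceil$. Let $J$ be the least integer with $K^{-(2\alpha-1)J}\le\eta$. Let $d=O(\log(1/\eta))$ be large enough that Chebyshev interpolation of $Y^N(1)$ in $z$ has error at most $\eta$.

1. For each node $z$ of the Chebyshev grid of degree $d$, set $\tilde y=c_0(z)$ and carry out steps 2 and 3 for $k=1,\dots,N$.
2. Starting from $\tilde Y=0$, repeat $\lceil\log_2(1/\eta)\rceil$ times
$$\tilde Y\leftarrow\mathcal S\bigl(\tilde y+\mathcal I_J(F(\tilde Y)A_k)\bigr).$$
3. Set $\tilde y=\tilde Y(1)$.
4. Interpolate the final values $\tilde y$ in $z$. Return the state component, with remainder $[-\varepsilon,\varepsilon]^n$.

**Theorem 10.** *For any $\delta>0$, if*

- *(A1)–(A3) hold and $f$ and the $g_i$ are polynomials, and*
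- *$p$ is close enough to $1/2$ and the fixed number $N$ is large enough,*

*then for all small $\varepsilon$ Algorithm 9 returns a Taylor model with the properties in Theorem 6(a), using $O(\varepsilon^{-3-\delta})$ operations.*

*Proof.* Fix a node $z$ and a step $k$. Evaluating the coefficients at $z$ increases none of our norms. Let $Y=Y^k$ be the exact path, and put $y=Y(0)$. By Theorem 5, $\|Y\|_\alpha\le C_0$ with $C_0$ independent of $N$.

Apply Lemma 1 to each hat coefficient and use (10). Since $\beta/p=\alpha$, every path $Z$ on the grid of depth $J$ satisfies

$$\|\mathcal SZ-Y\|_\alpha\le C\|Z-Y\|_\alpha+CM^{-1/\kappa}.$$

By (6), $F$ is Lipschitz for $\|\cdot\|_\alpha$ on the ball of radius $2C_0$. Let $\Delta_i$ be the distance $\|\tilde Y-Y\|_\alpha$ after $i$ repetitions. As long as $\Delta_i\le C_0$, Lemma 4 and $\|A_k\|\le h$ give

$$\Delta_{i+1}\le C_3h\,\Delta_i+C\bigl(\|\tilde y-y\|_1+K^{-(2\alpha-1)J}+M^{-1/\kappa}\bigr).$$

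The constant $C_3$ is independent of $N$, so we may take $C_3h\le1/2$.

If $\|\tilde y-y\|_1$ and $\eta$ are small, all $\Delta_i$ stay at most $C_0$. The error at the end of the step is then at most $C(\|\tilde y-y\|_1+\eta)$. Since $N$ is fixed, the error after all steps is $O(\eta)$.

After interpolation, the uniform error is $O(\eta\log^{q_0}d)$, which is at most $\varepsilon$ for small $\varepsilon$. The output has at most $(d+1)^{2q_0}M$ terms and degree $O(\log(1/\varepsilon))$. The inclusions follow from Theorem 5.

It remains to count operations. After a sweep, each value $\tilde Y(\tau)$ has at most $2(J+1)M$ terms. Since $F$ is quadratic, $F(\tilde Y(\tau))$ is formed from $O(J^2M^2)$ products. An increment $\Gamma_\ell(I)$ of depth $J$ has at most $\mu^J$ terms. All increments of the new iterate are thus formed from $O(K^J\mu^JJ^2M^2)$ products.

The new hat coefficients are found by adding these increments from fine cells to coarse ones, which uses each product $O(J)$ times. All monomials have degree $O(\log(1/\eta))$. Collecting and sorting terms, the repetitions in step 2, and the interpolation contribute only powers of $\log(1/\eta)$.

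Using $\mu\le K^{p-\beta}$, the cost is, up to such powers,

$$\eta^{-\left(2\kappa+\frac{1+p-\beta}{2\alpha-1}\right)}.$$

The quantity in parentheses tends to $3$ as $p\downarrow1/2$. $\square$

## 5 Conclusions

Under (A1)–(A3), the reachable set of an input-affine differential inclusion is exactly the range of a power series on an infinite-dimensional cube. The coefficients are analytic in finitely many coarse parameters and are $p$-summable, for any prescribed $p>1/2$. Sweeping small terms therefore gives Taylor models of size $O(\varepsilon^{-1-\delta})$ in every dimension. For models of the whole solution set, with nontrivially acting inputs, the exponent $1$ is optimal. What makes this possible is a parameterization in which the fine parameters move the time grid and leave the integral of the input unchanged.

These results are asymptotic, and we have made no numerical tests. The constants involve the number of vertices of $V$ and a factor exponential in the number of coarse parameters, so a practical method would need a more economical version of the construction. A small model also need not be easy to query, since intersection checking for polynomial zonotopes is NP-hard [21]. Two questions remain open: whether an exponent below $1$ is possible for all systems when only the final reachable set is modeled, and whether the bound extends to input sets with curved boundary.
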